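\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\pluseq}{\mathrel{+}=}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\model}{\textsc{FedRelabel}}
\newcommand{\modelE}{\textsc{FedRelabel-E}}

\title{Federated Linear Contextual Bandits with Heterogeneous Clients:\\ Collaboration without Cluster Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

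\begin{document}
\maketitle

\begin{abstract}
We study $N$ clients that face $d$-dimensional linear contextual bandits for $T$ rounds, fall into $M$ unknown clusters, and share a server that broadcasts one model per round. Existing federated algorithms identify the clusters before they profit from them. This needs a separation $\gamma$ between clusters and a lower bound $\lambda_c$ on the spectrum of the contexts, and it costs regret of order at least $N\sqrt d/(\lambda_c\gamma^2)$. We give an algorithm that needs neither condition and has regret $\tilde O(d\sqrt{MNT}+N\sqrt{dT})$ on arbitrary oblivious action sets, for $T\ge MN$. When both conditions hold, the second term can be replaced by $N/(\lambda_c\gamma^2)$. Lower bounds show that the better of these rates is optimal up to logarithms if $M\ge d$, if $N\le Md$, or if $1/(\lambda_c\gamma^2)\le\sqrt{MT}$. The algorithm sends $\tilde O(dN)$ messages. Even for identical clients this improves the $O(dN^{1.5})$ messages known for adversarial action sets, and we show that $\Omega(dN)$ messages are necessary when $N\gg d$.
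\end{abstract}

\section{Introduction}\label{sec:intro}

Linear contextual bandits \citep{abbasi2011,lattimore2020} are a standard model for services, such as recommendation and advertising, that learn from feedback on their own decisions. The feedback is often collected on many devices and is too costly to stream to one place. In federated bandit learning the devices, called clients, exchange occasional summaries with a server. If all clients have the same reward model, they can match the regret of one learner that sees all the data \citep{wang2020,li2022,he2022}.

Clients seldom have the same reward model. \citet{blaser2024} therefore brought the clustered model of \citet{gentile2014} into federated learning. Their algorithm, \textsc{HetoFedBandit}, explores uniformly, tests every pair of clients for homogeneity, and then shares data inside the estimated clusters. For clusters $C_1,\dots,C_M$ of diameter $1/(N\sqrt T)$ and unit noise, their main theorem bounds the regret and the communication cost by
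\begin{equation}\label{eq:source}
R_T=\tilde O\Big(\frac{N\psi^d}{\lambda_c\gamma^2}+d\sum_{k}\sqrt{|C_k|T}+dM\sum_k|C_k|^2\Big),\qquad
C_T=O\Big(d^3\sum_k|C_k|^{1.5}\Big).
\end{equation}
Here $\gamma$ is the distance between clusters and $\lambda_c$ is the least eigenvalue of the second moment of the contexts. The factor $\psi^d$ is the non-centrality at which a $\chi^2$ test with $d$ degrees of freedom has power, so it is at least of order $\sqrt d$.

This guarantee depends on identifying the clusters exactly. It becomes vacuous when two clusters are close or some direction is rare among the contexts, although confusing two clusters may then do little harm. Its communication cost is also superlinear in the cluster sizes.

In this paper we remove both limitations. In the same communication model, and for clusters of diameter up to $1/\sqrt{NT}$, our algorithm \model{} attains
\begin{equation}\label{eq:headline}
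R_T=\tilde O\Big(N\min\Big\{\sqrt{dT},\ \frac{1}{\lambda_c\gamma^2}\Big\}+d\sqrt{MNT}+dMN\Big),\qquad C_T=\tilde O(d^3N),
\end{equation}
given an upper bound $M$ on the number of clusters. The first branch of the minimum holds with $\gamma=\lambda_c=0$ and with action sets chosen by an oblivious adversary. A polynomial-time variant, which is not given $M$, matches or improves each term of \eqref{eq:source} up to logarithms. Under Gaussian noise we reduce the communication cost to $\tilde O(d^2N)$, and we obtain the first branch with no knowledge of the cluster structure. We also prove lower bounds on the regret and on the number of messages.

The algorithm changes what the server sends. It never forwards pooled statistics. It answers each upload with a model, and the client uses this model to relabel the rewards that it has just uploaded. No single client's error is then well controlled, but the sum of the squared errors of all clients is, and a quadratic exploration bonus needs nothing more. A client has to speak only when its \emph{own} information has doubled in some direction, which happens $\tilde O(d)$ times.

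\section{Related Work}\label{sec:related}

We review the two lines of work that meet in this problem, and then the techniques that we borrow. All bounds are translated into our notation.

\medskip\noindent\textbf{Federated Linear Contextual Bandits:}
For identical clients, DisLinUCB \citep{wang2020} has regret $\tilde O(d\sqrt{NT})$ and sends $O(dN^{1.5})$ messages of $O(d^2)$ numbers each. Asynchronous protocols send $\tilde O(dN^2)$ messages \citep{li2022,he2022}. \citet{fan2023} sharpen the regret for small action sets, with the same powers of $N$ in the communication cost, and \citet{yang2026} shorten the messages by sketching, at a price in regret that depends on the spectral tail. For stochastic contexts, \citet{amani2023} show that the optimal communication cost is $\tilde\Theta(dN)$. They record $O(d^3N^{1.5})$ as the best cost for adversarial contexts and ask for optimal algorithms and lower bounds in that case. We know of no later improvement of the power of $N$. Our results determine the optimal number of messages against an oblivious adversary when $N\gg d$; DisLinUCB also tolerates an adaptive one. Heterogeneous clients are treated by \citet{do2023} for a single cluster of known diameter, by \citet{liu2022} with a hierarchy of servers, and by \citet{blaser2024}, whose model we adopt.

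\medskip\noindent\textbf{Collaborative Bandits:}
\citet{gentile2014} introduced online clustering of bandits and asked whether their statistical assumptions on the contexts could be dropped. \citet{li2025} reduce them to an eigenvalue condition, or to smoothed contexts. For known $\gamma$ and $NT$ user arrivals, their centralized regret is $\tilde O(Nd/(\lambda_c\gamma^2)+d\sqrt{MNT})$. \citet{ghosh2021} allow poorly separated clusters, with stochastic contexts and a regret that grows faster than $\sqrt T$. For a fixed set of $d$ unstructured arms, \citet{lu2026} obtain the separation-free rate $\tilde O(\sqrt{M(N+d)NT})$, which matches the lower bound of \citet{lee2023} and is better than ours in that special case.

The closest result for general action sets is that of \citet{hu2021}. For parameters that span an $M$-dimensional subspace they prove regret $\tilde O(d\sqrt{MNT}+N\sqrt{dMT})$, and the idea of a confidence set that sums errors over tasks is theirs. Our second term is smaller by a factor $\sqrt M$, because a label is cheaper to learn than a vector of $M$ coefficients. The larger difference is that their algorithm optimizes jointly over the current action sets of all clients, and so needs all clients to communicate in every round.

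\medskip\noindent\textbf{Borrowed Techniques:}
Regressing on the predictions of an online learner is the online-to-confidence-set conversion of \citet{abbasi2012}; we split it between server and clients. The quadratic bonus was analyzed for one learner by \citet{hung2021}, and \citet{oh2026} study it further and give its history. Counting updates by determinant doubling is due to \citet{abbasi2011}. Our treatment of the tempered posterior follows \citet{zhang2006}. Section~\ref{sec:enhance} uses the fact that the squared error of $n$ fitted values can be estimated to within about $\sqrt n$ \citep{li1989}, together with self-confident tuning \citep{auer2002b}. The regret lower bound uses the standard arguments of \citet{auer2002a} and \citet[Chapter~24]{lattimore2020}. The comparison with a client that receives no messages appears in \citet{wang2020} and \citet{he2022}.

\section{Methodology}\label{sec:method}

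We first fix the model, then describe \model{} and state its guarantees. The section ends with two refinements for Gaussian noise. All proofs are in the appendices.

\subsection{Problem Setting}\label{sec:setting}

In each round $t\in[T]$, every client $i\in[N]$ sees a finite list $\cA_{t,i}$ of vectors in the unit ball of $\bR^d$. It picks $x_{t,i}\in\cA_{t,i}$ and observes $y_{t,i}=\ip{x_{t,i}}{\theta_i^*}+\eta_{t,i}$, where $\|\theta_i^*\|\le1$. The regret is
\[
R_T=\sum_{t=1}^T\sum_{i=1}^N\max_{x\in\cA_{t,i}}\ip{x-x_{t,i}}{\theta_i^*}.
\]
The action sets are \emph{oblivious}: they are generated in an arbitrary way before play begins. Given the action sets, the noise is independent across pairs $(t,i)$, and $\bE e^{s\eta_{t,i}}\le e^{s^2/2}$ for all $s\in\bR$, whichever action is played. Thus the noise level is treated as a constant and set to one.

Clients talk only to the server. Any client may upload in any round, but the server may broadcast only one model per round, to recipients of its choice. A \emph{message} is one upload or one delivery to one client. The communication cost $C_T$ is the number of scalars in all messages.

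The clients are partitioned into an unknown family $\cC$ of at most $M\le N$ clusters. The next three conditions contain those of \citet{blaser2024}, who take $\epsilon=1/(N\sqrt T)$ and i.i.d.\ arms. Our first guarantee uses only the first condition.

\begin{assumption}[Proximity]\label{as:prox}
If $i$ and $i'$ are in the same cluster, then $\|\theta_i^*-\theta_{i'}^*\|\le\epsilon$.
\end{assumption}

\begin{assumption}[Separation]\label{as:sep}
If $i$ and $i'$ are in different clusters, then $\|\theta_i^*-\theta_{i'}^*\|\ge\gamma$, where $0<\gamma\le2$.
\end{assumption}

\begin{assumption}[Context regularity]\label{as:ctx}
For each $i$, the lists $\cA_{1,i},\dots,\cA_{T,i}$ are independent, and a uniformly chosen entry $x$ of any one of them satisfies $\bE[xx^\top]\succeq\lambda_cI$, where $\lambda_c>0$.
\end{assumption}

We write $\|x\|_A^2=x^\top Ax$ and $\Theta=(\theta_1,\dots,\theta_N)$. For a confidence level $\delta\in(0,1)$, let
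\[
\iota=\log(10NT/\delta),\qquad r=1/\sqrt{NT},\qquad
G=\{\Theta:\ \|\theta_i-\theta_i^*\|\le\epsilon+r\text{ for all }i\}.
\]

\subsection{Algorithm: \model}\label{sec:alg}

The algorithm starts with an optional exploration phase, whose only purpose is to choose a prior $\pi_0$ on $\Theta$. The rest of it is the same for every prior and is listed in Algorithm~\ref{alg:main}. Ties are broken by a fixed rule.

\paragraph{Pure Exploration Phase} For $T_0$ rounds, each client picks its actions uniformly at random. If $T_0>0$, it then uploads $\sum xx^\top$ and $\sum xy$ for each half of the phase. We assume $T_0<T$, since our regret bounds are trivial otherwise.

\paragraph{Prior Construction} The prior draws independent centers $\mu_1,\mu_2,\dots$ from $\nu=\mathcal N(0,I/d)$, gives each client a label $z_i$, and sets $\theta_i=\mu_{z_i}$. We consider three ways to choose the labels.
\begin{itemize}
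\item[(a)] \emph{Uniform labels.} Take $T_0=0$. The labels are independent and uniform on $[M]$.
\item[(b)] \emph{Fitted labels.} Take $T_0=\lceil256\log(6NM/\delta)/(\lambda_c\gamma^2)\rceil$. Given the centers, set
\[
z_i=\argmin_{m\in[M]}\sum_{t\le T_0}\big(y_{t,i}-\ip{x_{t,i}}{\mu_m}\big)^2 .
\]
\item[(c)] \emph{Tested labels.} Let $\ell=\log(4N^2/\delta)$ and $\psi=\sqrt{d\ell}+\ell$, and take $T_0=2\lceil192\psi/(\lambda_c\gamma^2)\rceil$. Let $\vartheta_i$ and $\vartheta_i'$ be the least-squares estimates of client $i$ on the two halves. Join $i$ and $i'$ if $\ip{\vartheta_i-\vartheta_{i'}}{\vartheta'_i-\vartheta'_{i'}}\le\gamma^2/2$. Let $\hat\cC$ be the set of connected components, and give each component its own label.
\end{itemize}
Only (c) estimates the clusters. In (b) the labels are a function of the unknown centers. The phase therefore only has to be long enough to choose between two \emph{given} vectors, which is a one-dimensional test.

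\paragraph{Optimistic Learning Phase} Client $i$ keeps relabeled statistics $(V_i,b_i)$, initially $(I/N,0)$, and a buffer $(\Delta V_i,\Delta b_i)$ of observations not yet uploaded. Let $V_{t,i}$ and $b_{t,i}$ be the values at the start of round $t$, and let $\hat\theta_{t,i}=V_{t,i}^{-1}b_{t,i}$. The client plays
\begin{equation}\label{eq:rule}
x_{t,i}=\argmax_{x\in\cA_{t,i}}\ \ip{x}{\hat\theta_{t,i}}+\frac{\beta_i}{2}\|x\|^2_{V_{t,i}^{-1}} .
\end{equation}
The weight is $\beta_i=4\sqrt{TH/(dn\iota)}$, where
\begin{equation}\label{eq:H}
(n,H)=\begin{cases}
\big(N,\ Md\iota+NT\epsilon^2+N\log M\big)&\text{with prior (a)},\\
\big(N,\ Md\iota+NT\epsilon^2\big)&\text{with prior (b)},\\
\big(|C|,\ d\iota+|C|T\epsilon^2\big)&\text{with prior (c), for }i\in C\in\hat\cC.
\end{cases}
\end{equation}
The server sends the weight along with each model. Before the first model arrives we have $\hat\theta_{t,i}=0$, so \eqref{eq:rule} does not depend on the weight.

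\paragraph{Communication Protocol} When $\lambda_{\max}(V_i^{-1}\Delta V_i)\ge1$, the client uploads its buffer as a \emph{packet} $(U,u)$ and waits for an answer. The server handles packets in batches. Let $(U_{j,i},u_{j,i})$ be the packet of client $i$ in batch $j$, or $(0,0)$ if there is none. The server updates
\begin{equation}\label{eq:post}
\pi_j(d\Theta)\ \propto\ \exp\Big(\sum_{i=1}^N\Big[\tfrac12\ip{u_{j,i}}{\theta_i}-\tfrac14\|\theta_i\|^2_{U_{j,i}}\Big]\Big)\,\pi_{j-1}(d\Theta),
\end{equation}
draws $\Theta^j=(\theta_1^j,\dots,\theta_N^j)$ from $\pi_j$, and answers client $i$ with $\theta_i^j$. A draw contains only as many distinct vectors as there are centers. Hence $M$ broadcasts answer a whole batch, which would not be true of the posterior mean.

On receiving $\theta_i^j$, the client adds $(U,U\theta_i^j)$ to $(V_i,b_i)$. In effect, each uploaded reward is replaced by the prediction of $\theta_i^j$. Earlier packets keep their earlier labels, so the server never has to refresh a client that has not asked.

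\begin{algorithm}[t]
\caption{\model}\label{alg:main}
\begin{algorithmic}[1]
\STATE Explore for $T_0$ rounds and construct $\pi_0$
\STATE Set $V_i=I/N$, $b_i=0$, $\Delta V_i=0$, $\Delta b_i=0$ for all $i$; the server's queue $Q$ is empty
\FOR{$t=T_0+1,\dots,T$}
\STATE Each waiting client plays the first action in its list and discards the observation
\FOR{each client $i$ that is not waiting}
\STATE Play $x_{t,i}$ by \eqref{eq:rule}; set $\Delta V_i\pluseq x_{t,i}x_{t,i}^\top$ and $\Delta b_i\pluseq x_{t,i}y_{t,i}$
\IF{$\lambda_{\max}(V_i^{-1}\Delta V_i)\ge1$}
\STATE Upload $(U,u)=(\Delta V_i,\Delta b_i)$, subtract it from the buffer, and start waiting
\ENDIF
\ENDFOR
\IF{$Q$ is empty and some packets are unprocessed}
\STATE Form the next batch $j$ from all of them, compute $\pi_j$ by \eqref{eq:post}, and draw $\Theta^j\sim\pi_j$
\STATE Put each distinct answer $\theta_i^j$ into $Q$, together with its recipients
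\ENDIF
\IF{$Q$ is not empty}
\STATE Remove a model $\mu$ from $Q$ and broadcast it to its recipients
\STATE Each recipient $i$, with packet $(U,u)$, sets $V_i\pluseq U$, $b_i\pluseq U\mu$ and stops waiting
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}\label{sec:results}

In place of a correct clustering, the analysis needs the prior to put enough mass near the true parameters.

\begin{theorem}[\textbf{Prior Quality}]\label{thm:prior}
Let Assumption~\ref{as:prox} hold. For (b) and (c), also let Assumptions~\ref{as:sep} and~\ref{as:ctx} hold, and let $\epsilon\le T_0^{-1/2}$.
\begin{itemize}
\item[(a)] With uniform labels, $\log(1/\pi_0(G))\le Md\iota+N\log M$.
\item[(b)] With fitted labels, $\log(1/\pi_0(G))\le Md\iota+\log2$ with probability at least $1-\delta$.
\item[(c)] With tested labels, $\hat\cC=\cC$ with probability at least $1-\delta$.
\end{itemize}
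\end{theorem}

The proof is in Appendix~\ref{app:prior}. The next lemma, proved in Appendix~\ref{app:conf}, turns prior mass into one confidence ellipsoid for the whole population. It holds even though the clients last heard from the server at different times.

\begin{lemma}[\textbf{Joint Confidence Ellipsoid}]\label{lem:conf}
For any prior chosen from the exploration data, with probability at least $1-2\delta$, for all $t>T_0$,
\[
\sum_{i=1}^N\|\hat\theta_{t,i}-\theta_i^*\|^2_{V_{t,i}}\le8\log\frac1{\pi_0(G)}+6NT\epsilon^2+16\log\frac1\delta+7 .
\]
\end{lemma}

Independent learners would have order $dN$ on the right. Our main theorem, proved in Appendix~\ref{app:main}, converts this saving into regret.

\begin{theorem}[\textbf{Regret and Communication Cost}]\label{thm:main}
\model{} sends at most $N+3dN\iota$ messages, and $C_T=O(d^3N\iota)$. Let $\Gamma=dMN\iota+\epsilon NT\sqrt{d\iota}$. Under the conditions of the corresponding part of Theorem~\ref{thm:prior}, with probability at least $1-3\delta$,
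\begin{align*}
\text{(a)}\qquad R_T&=O\Big(N\sqrt{dT\iota\log M}+d\iota\sqrt{MNT}+\Gamma\Big),\\
\text{(b)}\qquad R_T&=O\Big(\frac{N\log(6NM/\delta)}{\lambda_c\gamma^2}+d\iota\sqrt{MNT}+\Gamma\Big),\\
\text{(c)}\qquad R_T&=O\Big(\frac{N\psi}{\lambda_c\gamma^2}+d\iota\sum_{C\in\cC}\sqrt{|C|T}+\Gamma\Big).
\end{align*}
The hidden constants are absolute.
\end{theorem}

\begin{remark}
For $\epsilon\le1/\sqrt{NT}$ the term in $\epsilon$ is absorbed, and choosing the better of (a) and (b) gives \eqref{eq:headline}. Part (a) needs no separation and no distributional assumption on the contexts; its rate is unchanged, up to logarithms, even for $\epsilon=1/\sqrt T$. Part (b) saves a factor $\sqrt d$ in the first term of \eqref{eq:source}, and a factor $d$ against \citet{li2025}. Both parts take $M$ as input, and we know no polynomial-time sampler for their posteriors when $M>1$.

Part (c) does not use $M$, and its posterior is Gaussian, so it runs in polynomial time. It keeps the first two terms of \eqref{eq:source}, of which the second is smaller than $d\sqrt{MNT}$ for unbalanced clusters. It replaces $\sum_k|C_k|^2$ in the regret and $\sum_k|C_k|^{1.5}$ in the communication cost by $N$, at the price of one logarithm in the latter.
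\end{remark}

Three special cases make the comparison concrete; we take $T\ge MN$ and $\epsilon\le1/\sqrt{NT}$.
\textbf{Case 1: One cluster.} Prior (a) is Gaussian and $\log M=0$. We obtain, in polynomial time, regret $\tilde O(d\sqrt{NT})$ on arbitrary oblivious action sets with $\tilde O(dN)$ messages. DisLinUCB and \textsc{HetoFedBandit} use $O(dN^{1.5})$.
\textbf{Case 2: $N$ clusters.} Part (a) gives the rate $\tilde O(dN\sqrt T)$ of independent learning, without the exploration term of \eqref{eq:source}.
\textbf{Case 3: Clusters of equal size.} The term $d\sqrt{MNT}$ is the same in \eqref{eq:source} and \eqref{eq:headline}. Up to logarithms, the first term shrinks by a factor of at least $\sqrt d$, the waiting term by $N/M$, and the communication cost by $\sqrt{N/M}$. If each cluster has at most $d$ members, part (a) is $\tilde O(d\sqrt{MNT})$. Not knowing the partition then costs nothing in rate, however close the clusters are.

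\subsection{Enhancements: \modelE}\label{sec:enhance}

In this subsection the noise variables are i.i.d.\ $\mathcal N(0,1)$. This allows shorter packets and a weight that tunes itself.

\subsubsection{Rank-One Packets}
A client need only report the direction that triggered the upload. Let $a$ be an eigenvector of $V_i^{-1}\Delta V_i$ for its largest eigenvalue. The client uploads the $d+1$ numbers
\begin{equation}\label{eq:rankone}
\phi=\frac{\Delta V_i\,a}{\|a\|_{\Delta V_i}},\qquad \bar y=\frac{\ip{a}{\Delta b_i}}{\|a\|_{\Delta V_i}} .
\end{equation}
They stand for the packet $(U,u)=(\phi\phi^\top,\bar y\phi)$. The client subtracts this packet from its buffer and keeps the remainder.

\subsubsection{Data-Dependent Exploration}
Take $T_0=0$, and let $\pi_0$ be the average of the priors (a) over $M=1,\dots,N$. Suppose that the first $j$ batches contain $J_j$ packets, and that the $p$-th packet is $(\phi_p,\bar y_p)$ and comes from client $i_p$. The server computes
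\begin{gather*}
F_j=-\log\int\exp\Big(-\frac14\sum_{p\le J_j}\big(\bar y_p-\ip{\phi_p}{\theta_{i_p}}\big)^2\Big)\pi_0(d\Theta),\\
\hat H_j=\max_{0\le l\le j}\Big(F_l-\frac{J_l}4\Big)+3\iota\sqrt{dN},\qquad
\beta^{(j)}=\sqrt{\frac{T\hat H_j}{dN\iota}} .
\end{gather*}
It sends $\beta^{(j)}$ with the answers to batch $j$. Each client starts with $\beta^{(0)}$ and uses the last weight it has received. \modelE{} combines this rule with rank-one packets. Its only inputs are $N$, $d$, $T$ and $\delta$.

\begin{theorem}[\textbf{Gaussian Noise}]\label{thm:enhance}
(i) With rank-one packets, Theorem~\ref{thm:main} holds with $C_T=O(d^2N\iota)$.

(ii) Let $\theta_1^*,\dots,\theta_N^*$ be arbitrary, and let $\epsilon_M^2=\min_{\mu_1,\dots,\mu_M}\frac1N\sum_i\min_m\|\theta_i^*-\mu_m\|^2$. Then \modelE{} has $C_T=O(d^2N\iota)$ and, with probability at least $1-4\delta$,
\[
R_T=O\Big(N\iota\sqrt{dT}+\min_{M\in[N]}\Big\{d\iota\sqrt{MNT}+\epsilon_MNT\sqrt{d\iota}\Big\}+dN^2\iota\Big).
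\]
\end{theorem}

Part (ii) uses none of Assumptions~\ref{as:prox}--\ref{as:ctx}. Its last term is no larger in order than the waiting term of \eqref{eq:source}, because $M\sum_k|C_k|^2\ge N^2$. The proof is in Appendix~\ref{app:enhance}.

\section{Lower Bounds}\label{sec:lower}

We now ask how far Theorem~\ref{thm:main} is from optimal. Both results use standard Gaussian noise and are proved in Appendix~\ref{app:lower}. Note that Assumption~\ref{as:ctx} always forces $\lambda_c\le1/d$.

\begin{theorem}[\textbf{Regret Lower Bound}]\label{thm:lb}
Let $d\ge5$, $2\le M\le N$, $T\ge d^2$, $\lambda_c\le1/(32d)$ and $\gamma\le\frac12M^{-2/d}$. For every algorithm, even a centralized one that knows these parameters, some instance satisfies Assumptions~\ref{as:prox}--\ref{as:ctx} with $\epsilon=0$ and has
\[
\bE R_T=\Omega\Big(N\min\Big\{\sqrt{\min(M,d)\,T},\ \frac1{\lambda_c\gamma^2}\Big\}+d\sqrt{MNT}\Big).
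\]
\end{theorem}

In this range of parameters, and for $T\ge MN$, the regret in \eqref{eq:headline} is therefore minimax optimal up to logarithms if $M\ge d$, if $N\le Md$, or if $1/(\lambda_c\gamma^2)\le\sqrt{MT}$. Otherwise the two bounds differ by a factor $\tilde O(\sqrt{d/M})$. The minimax rate is meant over action sets of unrestricted size.

\begin{theorem}[\textbf{Communication Lower Bound}]\label{thm:comm}
Let $T\ge d^2$. There is a fixed sequence of action sets with the following property. If a protocol sends at most $dN/8$ messages in expectation on every instance with identical clients, then $\bE R_T\ge N\sqrt{dT}/12$ on one such instance.
\end{theorem}

Once $N$ exceeds a constant multiple of $d\iota^2$, this regret is larger than that of Case~1. Our message count is then optimal up to one logarithm.

\section{Conclusion}

Heterogeneous clients can profit from federated bandit learning without their clusters being identified. Relabeling at the server gives a regret bound that needs no separation and no regularity of the contexts. When both are available, it removes the factor $\sqrt d$ from the cost of exploration. In every case the number of messages is nearly linear in the number of clients.

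Several questions remain open. The minimax regret is undetermined when $M<d$, $N>Md$ and the clusters are poorly separated. Our algorithms that avoid cluster recovery are not known to be computationally efficient. The optimal number of scalars for identical clients lies between $dN$ and $\tilde O(d^2N)$ under Gaussian noise. Finally, our proofs do not cover action sets that react to rewards not yet uploaded, and we give no per-client or formal privacy guarantee.

\appendix

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[Ville's inequality; {\citealp[Theorem~3.9]{lattimore2020}}]\label{lem:ville}
If $(X_j)_{j\ge0}$ is a nonnegative supermartingale with $X_0=1$, then $\bP(\sup_jX_j\ge1/\delta)\le\delta$.
\end{lemma}

\begin{lemma}[Matrix Chernoff bound; \citealp{tropp2012}]\label{lem:chernoff}
Let $x_1,\dots,x_n\in\bR^d$ be independent, with $\|x_t\|\le1$ and $\bE[x_tx_t^\top]\succeq\lambda_cI$. Then $\bP\big(\lambda_{\min}(\sum_tx_tx_t^\top)\le n\lambda_c/2\big)\le de^{-n\lambda_c/8}$.
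\end{lemma}

\begin{lemma}\label{lem:ball}
If $\|\mu^*\|\le1$, then $\nu\{\mu:\|\mu-\mu^*\|\le r\}\ge(r/10)^d\ge e^{-d\iota}$.
\end{lemma}

\begin{proof}
The ball contains a cube of volume $(2r/\sqrt d)^d$. Since $r\le1$, the density of $\nu$ on the ball is at least $(d/2\pi)^{d/2}e^{-2d}$. Finally, $\sqrt{2/\pi}\,e^{-2}>1/10$.
\end{proof}

\section{Proof of Theorem~\ref{thm:prior}}\label{app:prior}

Choose one member of each cluster and list their parameters as $\mu_1^*,\dots,\mu_M^*$, with repetitions if there are fewer than $M$ clusters. Let $\cB$ be the set of center tuples with $\|\mu_m-\mu_m^*\|\le r$ for all $m$. By Lemma~\ref{lem:ball}, $\nu^{\otimes M}(\cB)\ge e^{-Md\iota}$. Call a label $m$ \emph{correct} for client $i$ if $\mu_m^*$ represents the cluster of $i$. If the centers lie in $\cB$ and all labels are correct, then $\Theta\in G$ by Assumption~\ref{as:prox}.

\paragraph{Part (a)} All labels are correct with probability at least $M^{-N}$, independently of the centers.

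\paragraph{Part (b)} Fix centers in $\cB$, a client $i$, a correct label $k$ and an incorrect label $m$. Since $r\le T_0^{-1/2}\le\gamma/16$, we have $\|\mu_m-\mu_k\|\ge\gamma-2r\ge\gamma/2$. For $t\le T_0$, put
\[
a_t=\ip{x_{t,i}}{\mu_m-\mu_k},\qquad c_t=\ip{x_{t,i}}{\mu_k-\theta_i^*}.
\]
Then $\sum_tc_t^2\le T_0(\epsilon+r)^2\le4$. The loss of $\mu_m$ minus the loss of $\mu_k$ is
\[
L=\sum_t\big(a_t^2+2a_tc_t-2a_t\eta_{t,i}\big)\ \ge\ \sum_t\big(a_t^2/2-2a_t\eta_{t,i}\big)-8 .
\]
Taking the expectation over the noise first gives
\[
\bP(L\le0)\le\bE e^{-L/8}\le e\,\bE\exp\Big(-\sum_ta_t^2/32\Big).
\]
Let $Y_t=a_t^2/\|\mu_m-\mu_k\|^2\in[0,1]$. By Assumption~\ref{as:ctx}, the $Y_t$ are independent and have mean at least $\lambda_c$. Moreover, $e^{-a_t^2/32}\le e^{-\gamma^2Y_t/128}\le1-\gamma^2Y_t/256$. Hence
\[
\bP(L\le0)\le e\cdot e^{-T_0\lambda_c\gamma^2/256}\le\frac{\delta}{2NM}.
\]
By a union bound over $i$ and $m$, each fixed tuple in $\cB$ produces an incorrect label with probability at most $\delta/2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the tuples that produce an incorrect label carry at most half the mass of $\cB$. On that event $\pi_0(G)\ge\frac12e^{-Md\iota}$.

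\paragraph{Part (c)} Let $n=T_0/2$. Then $n\lambda_c/8\ge6\psi\ge\ell+\log d$. By Lemma~\ref{lem:chernoff}, all $2N$ Gram matrices have least eigenvalue above $n\lambda_c/2$, except with probability $2Ne^{-\ell}\le\delta/2$. Condition on action sets and exploration actions for which this holds.

Fix $i\ne i'$ and let $D=\theta_i^*-\theta_{i'}^*$. The test statistic is $Z=\ip{D+\xi}{D+\xi'}$, where the estimation errors $\xi$ and $\xi'$ are independent. With $v=4/(n\lambda_c)$, both satisfy $\bE e^{\ip{w}{\xi}}\le e^{v\|w\|^2/2}$ for all $w$. Therefore, except with probability $2e^{-\ell}$,
\[
|\ip{D}{\xi+\xi'}|\le2\|D\|\sqrt{v\ell}\le\|D\|^2/4+4v\ell .
\]
Let $g\sim\mathcal N(0,I)$ be independent of $\xi$. For $|s|\le1/2$,
\[
\bE e^{s\ip{\xi}{\xi'}/v}\le\bE e^{s^2\|\xi\|^2/(2v)}=\bE e^{s\ip{g}{\xi}/\sqrt v}\le\bE e^{s^2\|g\|^2/2}=(1-s^2)^{-d/2}\le e^{ds^2}.
\]
Take $|s|=\min\{\sqrt{\ell/d},1/2\}$. Except with probability $2e^{-\ell}$, we get $|\ip{\xi}{\xi'}|\le v(d|s|+\ell/|s|)\le2v\psi$. A union bound over pairs costs at most $2N^2e^{-\ell}=\delta/2$. On the remaining event, every pair satisfies
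\[
\big|Z-\|D\|^2\big|\le\|D\|^2/4+6v\psi\le\|D\|^2/4+\gamma^2/8 .
\]
Across clusters this gives $Z\ge5\gamma^2/8$. Within a cluster $\|D\|\le T_0^{-1/2}\le\gamma/2$, so $Z\le7\gamma^2/16$. Two clients are therefore joined exactly when they share a cluster. \qed

\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

The server does not receive observations in the order in which they were made, so we use a filtration indexed by batches. Let $\cF_0$ be generated by all action sets and by the exploration phase. Let $\cF_j$ be generated by $\cF_0$, the first $j$ batches, and $\Theta^1,\dots,\Theta^j$. After the last batch we append empty ones. Define
\[
\xi_{j,i}=u_{j,i}-U_{j,i}\theta_i^*,\qquad
g_j(\Theta)=\sum_i\ip{\xi_{j,i}}{\theta_i-\theta_i^*},\qquad
q_j(\Theta)=\sum_i\|\theta_i-\theta_i^*\|^2_{U_{j,i}} .
\]

\begin{lemma}[\textbf{Fresh Noise}]\label{lem:fresh}
The matrices $U_{j,i}$ are $\cF_{j-1}$-measurable. For all $\Theta$ and all $s\in\bR$,
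\[
\bE\big[e^{sg_j(\Theta)}\mid\cF_{j-1}\big]\le e^{s^2q_j(\Theta)/2}.
\]
\end{lemma}

\begin{proof}
Neither the action rule nor the upload trigger reads $\Delta b_i$. Rewards after round $T_0$ affect them only through the server's answers. Hence all actions, Gram matrices and upload times, up to the moment when batch $j$ is formed, are $\cF_{j-1}$-measurable. So are the matrices $U_{j,i}$ and the set $I_j$ of pairs $(t,i)$ whose observations enter batch $j$. The sets $I_1,I_2,\dots$ are disjoint.

We claim that, given $\cF_{j-1}$, the noise variables with $t>T_0$ and $(t,i)\notin I_1\cup\dots\cup I_{j-1}$ have their original product law. This holds for $j=1$. Passing from $\cF_{j-1}$ to $\cF_j$ reveals only a function of the noise in the already determined set $I_j$ and of the server's independent randomness. The claim follows by induction.

Finally, $g_j(\Theta)=\sum_{(t,i)\in I_j}\eta_{t,i}\ip{x_{t,i}}{\theta_i-\theta_i^*}$. The coefficients are $\cF_{j-1}$-measurable, and their squares sum to $q_j(\Theta)$.
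\end{proof}

The exponent in \eqref{eq:post} equals $g_j/2-q_j/4$ plus a term that does not depend on $\Theta$. Put
\[
Z_j=\int e^{g_j/2-q_j/4}\,d\pi_{j-1},\qquad
\Phi_j=-\sum_{l=1}^j\log Z_l=-\log\int e^{\sum_{l\le j}(g_l/2-q_l/4)}\,d\pi_0 .
\]

\begin{lemma}[\textbf{Relabeling Error}]\label{lem:server}
Let $G'$ be a fixed bounded Borel set, and let $\Lambda=\sup_{\Theta\in G'}\sum_i\|\theta_i-\theta_i^*\|^2$. With probability at least $1-2\delta$, for all $j\ge0$,
\[
\sum_{l=1}^jq_l(\Theta^l)\le8\Phi_j+8\log\frac1\delta
\qquad\text{and}\qquad
\Phi_j\le\log\frac1{\pi_0(G')}+\frac38T\Lambda+\log\frac1\delta .
\]
\end{lemma}

\begin{proof}
Average first over $\Theta^j\sim\pi_j$, and then apply Lemma~\ref{lem:fresh} with $s=1/2$:
\[
\bE\big[Z_je^{q_j(\Theta^j)/8}\mid\cF_{j-1}\big]=\int\bE\big[e^{g_j/2-q_j/8}\mid\cF_{j-1}\big]\,d\pi_{j-1}\le1 .
\]
So $\exp\big(\sum_{l\le j}q_l(\Theta^l)/8-\Phi_j\big)$ is a supermartingale, and Lemma~\ref{lem:ville} gives the first inequality.

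For the second we may assume $\pi_0(G')>0$. Let $\rho=\pi_0(\cdot\mid G')$, which is $\cF_0$-measurable. Restricting the integral in $\Phi_j$ to $G'$ and using Jensen's inequality,
\[
\Phi_j\le\log\frac1{\pi_0(G')}+\sum_{l\le j}\int\Big(\frac{q_l}4-\frac{g_l}2\Big)d\rho .
\]
By Jensen's inequality and Lemma~\ref{lem:fresh} with $s=-1/2$, the process $\exp\big(-\sum_{l\le j}\int(g_l/2+q_l/8)\,d\rho\big)$ is a supermartingale. Hence, with probability at least $1-\delta$, for all $j$,
\[
-\sum_{l\le j}\int\frac{g_l}2\,d\rho\le\sum_{l\le j}\int\frac{q_l}8\,d\rho+\log\frac1\delta .
\]
Since $\sum_lU_{l,i}\preceq TI$ for each $i$, we have $\sum_lq_l\le T\Lambda$ on $G'$. The second inequality follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Let $L_{t,i}$ be the set of batches whose answers reached client $i$ before round $t$. The quadratic function
\[
f(\theta)=\frac{\|\theta\|^2}N+\sum_{l\in L_{t,i}}\|\theta-\theta_i^l\|^2_{U_{l,i}}
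\]
satisfies $f(\theta)=f(\hat\theta_{t,i})+\|\theta-\hat\theta_{t,i}\|^2_{V_{t,i}}$. Since $f\ge0$, taking $\theta=\theta_i^*$ gives
\begin{equation}\label{eq:client}
\|\hat\theta_{t,i}-\theta_i^*\|^2_{V_{t,i}}\le\frac1N+\sum_{l\in L_{t,i}}\|\theta_i^l-\theta_i^*\|^2_{U_{l,i}} .
\end{equation}
The sum over $i$ is at most $1+\sum_lq_l(\Theta^l)$. Now apply Lemma~\ref{lem:server} with $G'=G$, for which $T\Lambda\le NT(\epsilon+r)^2\le2NT\epsilon^2+2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Communication cost}
Every packet satisfies $\lambda_{\max}(V_i^{-1}U)\ge1$, so $\det(V_i+U)\ge2\det V_i$. By the AM--GM inequality for the eigenvalues,
\begin{equation}\label{eq:det}
\log\frac{\det\big(I/N+\sum_{t\le T}x_{t,i}x_{t,i}^\top\big)}{\det(I/N)}\le d\log\Big(1+\frac{NT}d\Big)\le d\iota .
\end{equation}
A client therefore sends at most $d\iota/\log2\le1.5\,d\iota$ packets, and each packet has at most one answer. The exploration phase adds at most $N$ uploads. Every message has $O(d^2)$ scalars.

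\subsection{Regret}
Call a round $t>T_0$ \emph{regular} for client $i$ if the client neither waits nor uploads in it. Every other round costs that client at most $2$.

At the start of a round, the queue holds at most $M-1$ models. (With prior (c), this is true on the event $\hat\cC=\cC$.) A packet uploaded in round $t$ thus enters a batch by round $t+M-1$ and is answered by the end of round $t+2M-2$. Each packet accounts for fewer than $2M$ rounds. All rounds that are not regular therefore cost at most $2NT_0+6dMN\iota$ in total.

Consider a regular round, and write $E_{t,i}=\|\hat\theta_{t,i}-\theta_i^*\|^2_{V_{t,i}}$. For every $x$, the Cauchy--Schwarz and AM--GM inequalities give
\[
|\ip{x}{\hat\theta_{t,i}-\theta_i^*}|\le\frac{\beta_i}2\|x\|^2_{V_{t,i}^{-1}}+\frac{E_{t,i}}{2\beta_i}.
\]
Apply this to the optimal action, then use \eqref{eq:rule}, and then apply it to $x_{t,i}$. The result is
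\begin{equation}\label{eq:step}
\max_{x\in\cA_{t,i}}\ip{x-x_{t,i}}{\theta_i^*}\le\beta_i\|x_{t,i}\|^2_{V_{t,i}^{-1}}+\frac{E_{t,i}}{\beta_i}.
\end{equation}

Let $\tilde V_{t,i}$ be $I/N$ plus all terms $xx^\top$ that client $i$ has added to its buffer up to and including round $t$. In a regular round no packet is outstanding and the trigger fails, so $\tilde V_{t,i}=V_{t,i}+\Delta V_i\preceq2V_{t,i}$. Also, $\det\tilde V_{t-1,i}=\big(1-\|x_{t,i}\|^2_{\tilde V_{t,i}^{-1}}\big)\det\tilde V_{t,i}$. Using $s\le-\log(1-s)$ and \eqref{eq:det},
\begin{equation}\label{eq:pot}
\sum_{t\text{ regular}}\|x_{t,i}\|^2_{V_{t,i}^{-1}}\le2\sum_{t>T_0}\log\frac{\det\tilde V_{t,i}}{\det\tilde V_{t-1,i}}\le2d\iota .
\end{equation}

\paragraph{Parts (a) and (b)} By Theorem~\ref{thm:prior} and Lemma~\ref{lem:conf}, with probability at least $1-3\delta$ we have $\sum_iE_{t,i}\le30H$ for all $t$. Here we used $\log(1/\delta)\le\iota$ and $7+8\log2\le6\iota$. By \eqref{eq:step} and \eqref{eq:pot}, with the common weight $\beta=4\sqrt{TH/(dN\iota)}$, the regular rounds cost at most $2\beta dN\iota+30TH/\beta$. Therefore
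\[
R_T\le2NT_0+16\sqrt{dNTH\iota}+6dMN\iota .
\]
Substituting $T_0$ and \eqref{eq:H} proves both parts.

\paragraph{Part (c)} Condition on $\cF_0$ and suppose that $\hat\cC=\cC$. The prior and the update \eqref{eq:post} both factorize over clusters. So the marginal of $\pi_j$ on a cluster $C$ obeys \eqref{eq:post} with the sum restricted to $C$, and the proofs of Appendix~\ref{app:conf} apply with all sums so restricted. By Lemma~\ref{lem:ball}, the marginal prior gives mass at least $e^{-d\iota}$ to the event that $\|\theta_i-\theta_i^*\|\le\epsilon+r$ for all $i\in C$. Use confidence level $\delta/N$ for each cluster. With probability at least $1-2\delta$, for all $C$ and $t$,
\[
\sum_{i\in C}E_{t,i}\le8d\iota+6|C|T\epsilon^2+16\iota+7\le30H_C,\qquad H_C=d\iota+|C|T\epsilon^2 .
\]
As above, the regular rounds of cluster $C$ cost at most $16\sqrt{d|C|TH_C\iota}$. Summing over clusters and adding the other rounds completes the proof. \qed

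\section{Proof of Theorem~\ref{thm:enhance}}\label{app:enhance}

\subsection{Rank-one packets}
Appendices~\ref{app:conf} and~\ref{app:main} use three facts about packets: $0\preceq U\preceq\Delta V_i$, the bound $\lambda_{\max}(V_i^{-1}U)\ge1$, and Lemma~\ref{lem:fresh}. We verify them for \eqref{eq:rankone}. The first is the Cauchy--Schwarz inequality for the form $\Delta V_i$. For the second, $\Delta V_ia=\kappa V_ia$ with $\kappa\ge1$ gives $\phi^\top V_i^{-1}\phi=\kappa$.

For the third, collect the noise variables after round $T_0$ in a standard Gaussian vector $\eta$, indexed by pairs $(t,i)$. We maintain a matrix $X_i$ with $d$ columns, and with rows indexed in the same way, such that
\[
\Delta V_i=X_i^\top X_i,\qquad\Delta b_i=\Delta V_i\theta_i^*+X_i^\top\eta .
\]
Initially $X_i=0$, and a new observation writes $x_{t,i}^\top$ into row $(t,i)$. At an upload, let $w=X_ia/\|X_ia\|$. Then
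\[
\phi=X_i^\top w,\qquad \bar y=\ip{\phi}{\theta_i^*}+\zeta,\qquad\text{where }\zeta=\ip{w}{\eta}.
\]
Subtracting the packet from the buffer replaces $X_i$ by $(I-ww^\top)X_i$. By induction, the columns of $X_i$ are supported on the rounds that client $i$ has played and are orthogonal to all its earlier vectors $w$. Each new $w$ lies in the span of these columns. The vectors $w$ of all packets of all clients are thus orthonormal.

As in Lemma~\ref{lem:fresh}, the vectors $w$ and $\phi$ of batch $j$ are $\cF_{j-1}$-measurable. This remains true with the data-dependent weights, because $\beta^{(l)}$ is $\cF_l$-measurable. We claim that, given $\cF_{j-1}$, the projection of $\eta$ onto the orthogonal complement of the vectors $w$ of earlier batches is standard Gaussian on that complement. This holds for $j=1$. If it holds for $j$, then the variables $\zeta$ of batch $j$ are conditionally i.i.d.\ $\mathcal N(0,1)$ and independent of the projection onto the next complement. This proves the claim for $j+1$. Since $\xi_{j,i}=\zeta\phi$, Lemma~\ref{lem:fresh} follows.

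Every message after the exploration phase now has $O(d)$ scalars, which proves (i).

\subsection{Data-dependent exploration}
Let $M$ attain the minimum in the statement. The optimal centers can be taken in the unit ball. Let $G'=\{\Theta:\sum_i\|\theta_i-\theta_i^*\|^2\le2N(\epsilon_M^2+r^2)\}$. The proof of Theorem~\ref{thm:prior}(a) gives $\log(1/\pi_0(G'))\le Md\iota+N\log M+\log N$. Define $S_j=1+\sum_{l=1}^jq_l(\Theta^l)$ for $j\ge0$, and $S_{-1}=0$. By Lemma~\ref{lem:server}, with probability at least $1-2\delta$, for all $j\ge0$,
\begin{equation}\label{eq:SPhi}
S_j\le1+8\Phi_j+8\iota,\qquad \Phi_j\le Md\iota+(N+2)\iota+NT\epsilon_M^2+1 .
\end{equation}

Expanding the squares in $F_j$ shows that $F_j=\Phi_j+\frac14\sum_{p\le J_j}\zeta_p^2$. For $|s|\le1/4$ we have $\bE e^{s(\zeta^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$. So $\exp\big(s\sum_{p\le J_j}(\zeta_p^2-1)-2s^2J_j\big)$ is a supermartingale. Apply Lemma~\ref{lem:ville} with $s=\pm1/(4\sqrt{dN})$, and recall that $J_j\le1.5\,dN\iota$. With probability at least $1-2\delta$, for all $j$,
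\[
|F_j-J_j/4-\Phi_j|\le\tfrac54\iota\sqrt{dN}.
\]
Let $j^*$ be the last nonempty batch, or $0$ if there is none. Combining the last display with \eqref{eq:SPhi} and $\sqrt{dN}\le d+N$ gives
\[
S_j\le8\hat H_j\quad\text{for all }j\ge0,\qquad \hat H_{j^*}=O\big(Md\iota+N\iota+NT\epsilon_M^2\big).
\]

Inequality \eqref{eq:step} holds with the weight $\beta_{t,i}$ that client $i$ uses in round $t$. The sequence $\beta^{(j)}$ is nondecreasing. By \eqref{eq:pot}, the first terms of \eqref{eq:step} therefore sum to at most $2\beta^{(j^*)}dN\iota=2\sqrt{dNT\iota\hat H_{j^*}}$. Moreover, $\beta_{t,i}\ge\beta^{(l)}$ for every $l\in L_{t,i}\cup\{0\}$. So \eqref{eq:client} gives, for each $t$,
\[
\sum_i\frac{E_{t,i}}{\beta_{t,i}}\le\sum_{l=0}^{j^*}\frac{S_l-S_{l-1}}{\beta^{(l)}}
\le\sqrt{\frac{8dN\iota}T}\sum_{l=0}^{j^*}\frac{S_l-S_{l-1}}{\sqrt{S_l}}
\le2\sqrt{\frac{8dN\iota S_{j^*}}T}\le16\sqrt{\frac{dN\iota\hat H_{j^*}}T}.
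\]
The regular rounds thus cost at most $18\sqrt{dNT\iota\hat H_{j^*}}$. A draw contains at most $N$ distinct models, so the other rounds cost at most $6dN^2\iota$. The number of packets does not depend on the weights, and (ii) follows. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

We use the chain rule for the Kullback--Leibler divergence and Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. In particular, if the laws of the data under the two values of a uniform sign have divergence at most $1/2$, then any guess of that sign is wrong with probability at least $1/4$.

\subsection{Proof of Theorem~\ref{thm:lb}}
It suffices to give a random instance for each of the two terms.

\paragraph{Learning the centers} Let every action set be $\{\pm d^{-1/2}\}^d$. Its second moment is $I/d\succeq\lambda_cI$. Fix a partition into $M$ clusters of size at most $2N/M$. Put $n=2NT/M$, $h=\lfloor d/2\rfloor$ and $\kappa=\frac12\sqrt{d/n}$.

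By comparing volumes, a maximal $\gamma$-separated subset of the ball of radius $1/2$ in $\bR^{d-h}$ has at least $(2\gamma)^{-d/2}\ge M$ points. Choose $c_1,\dots,c_M$ from it. Give cluster $k$ the parameter $(\kappa\omega_k,c_k)$, where the $\omega_k\in\{\pm1\}^h$ are independent and uniform. Since $T\ge d^2$, its squared norm is at most $1/16+1/4$.

Flipping one sign $\omega_{k,a}$ changes the means of at most $n$ observations, each by $2\kappa/\sqrt d=n^{-1/2}$. The divergence is at most $1/2$. So in each round, each client of cluster $k$ plays the wrong sign in coordinate $a$ with probability at least $1/4$, which costs $n^{-1/2}$. The regret is a sum of nonnegative contributions of the coordinates. Hence
\[
\bE R_T\ge\frac{NTh}{4\sqrt n}=\Omega(d\sqrt{MNT}).
\]

\paragraph{Learning the labels} Let $m=\min\{M,\lfloor(d-1)/2\rfloor\}\ge2$, and let $e_0,e_1,\dots,e_m,f_1,\dots,f_m$ be distinct standard basis vectors. Put $\kappa=\frac18\sqrt{m/T}$ and
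\[
\mu_0=e_0/2,\qquad \mu_k=e_0/2+\kappa e_k+\gamma f_k\quad(k\in[m]).
\]
Each client independently receives a uniform element of $\{\mu_1,\dots,\mu_m\}$. These vectors lie in the unit ball and are $\gamma$-separated.

Every action set consists of the vectors $v_k=(e_0+e_k)/\sqrt2$ for $k\in[m]$, and of the \emph{probes} $\sqrt{2\lambda_c}\,\omega$ for $\omega\in\{\pm1\}^d$. Probes make up at least half of the list, so Assumption~\ref{as:ctx} holds. A probe has norm at most $1/4$. Under $\mu_k$, the action $v_k$ is optimal and has mean above $0.35$. A probe therefore costs at least $1/10$, and any other $v_l$ costs $\kappa/\sqrt2\le1/10$.

Fix a client $i$, and let $L=\lfloor1/(64\lambda_c\gamma^2)\rfloor$. If this client chooses an $(L+1)$-st probe, stop the whole interaction before the rewards of that round are seen. For $0\le k\le m$, let $P_k$ be the law of the stopped interaction when $\theta_i^*=\mu_k$ and the other clients are random as above. Let $n_k$ count the plays of $v_k$ by client $i$ in the stopped interaction. The means under $\mu_0$ and $\mu_k$ differ by $\kappa/\sqrt2$ on $v_k$, by zero on the other $v_l$, and by at most $\sqrt{2\lambda_c}(\kappa+\gamma)$ on a probe. Thus
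\[
\frac1m\sum_{k=1}^m\mathrm{KL}(P_0\|P_k)\le\frac{\kappa^2}{4m}\sum_{k=1}^m\bE_{P_0}[n_k]+2\lambda_c\kappa^2T+2\lambda_c\gamma^2L\le\frac1{256}+\frac1{1024}+\frac1{32}<\frac18 .
\]
Let $A_k$ be the event that the interaction is never stopped and $n_k>T/2$. These events are disjoint. By the inequalities of Pinsker and Jensen,
\[
\frac1m\sum_{k=1}^mP_k(A_k)\le\frac1m+\frac14\le\frac34 .
\]
If $\theta_i^*=\mu_k$ and $A_k$ fails, the regret of client $i$ is at least $\min\{(L+1)/10,\ T\kappa/(2\sqrt2)\}$. Summing over clients gives $\bE R_T=\Omega\big(N\min\{1/(\lambda_c\gamma^2),\sqrt{mT}\}\big)$, and $m=\Omega(\min(M,d))$. \qed

\medskip
Both instances use one fixed list of actions. They can also be realized with $K$ i.i.d.\ arms, as in \citet{blaser2024}, by drawing the arms uniformly from that list. The draws are independent of the parameters, and the probability that some action set misses an action tends to zero as $K$ grows.

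\subsection{Proof of Theorem~\ref{thm:comm}}
Let $n=\lfloor T/d\rfloor\ge d$, and split the first $dn$ rounds into $d$ blocks of length $n$. In block $a$, every action set is $\{\pm e_a\}$, where $e_a$ is the $a$-th standard basis vector. In any remaining rounds it is $\{0\}$. All clients have the parameter $\omega/(2\sqrt n)$, with $\omega$ uniform on $\{\pm1\}^d$. A wrong action costs $n^{-1/2}$.

The state of the whole system at the start of block $a$ is independent of $\omega_a$. Fix a client. Consider a copy of it that starts the block in the same state and has the same noise and internal randomness, but receives no message during the block. The copy makes $n$ observations, whose means differ by $n^{-1/2}$ between the two values of $\omega_a$. The divergence is at most $1/2$, so the copy errs with probability at least $1/4$ in each round.

The client acts as its copy does unless it receives a message during the block. If this has probability $p$, its expected regret in the block is at least $\sqrt n\,(1/4-p)$. Summed over all clients and blocks, these probabilities are at most the expected number of messages, which is at most $dN/8$. Since $n\ge T/(2d)$,
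\[
\bE R_T\ge\sqrt n\Big(\frac{dN}4-\frac{dN}8\Big)\ge\frac{N\sqrt{dT}}{12}.
\]
Some value of $\omega$ attains this average. \qed

\end{document}
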